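\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\tTh}{\widetilde{\Theta}}
\newcommand{\Ext}{\mathsf{Out}}
\newcommand{\Ins}{\mathsf{In}}
\newcommand{\Pl}{\operatorname{Pl}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\allowdisplaybreaks

\title{The Query Complexity of Estimating the Entropy of\\Low-Rank Quantum States}
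\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, how many queries to a purification oracle are needed to estimate the entropy of a state of rank at most $r$ whose support is an unknown subspace of a large space. For sufficiently large $r$ and sufficiently small additive error $\eps$:
\begin{itemize}
\item The von Neumann entropy has query complexity $\tTh(\min\{r/\eps,\ r^{5/4}/\sqrt{\eps}\}+1/\eps)$. The previous bounds were $\tO(r/\eps)$ (Huang, Li, Zhang, Wu, and Zhang, 2026) and $\tOm(r/\sqrt\eps+1/\eps)$ (Wang, 2026).
\item For fixed $0<q<1$, the $q$-Tsallis entropy has query complexity $\tTh(\min\{(r/\eps)^{1/q},\ r^{3/4}(r/\eps)^{1/(2q)}\}+r^{1-q}/\eps)$.
\end{itemize}
The upper bounds hold in every dimension. The lower bounds hold once the system and the purifying register both have dimension at least a certain polynomial in $r/\eps$. For $q\le 1/2$ the complexity is $\tTh(r^{1/4})$ times that for $r$-dimensional states. An unknown support therefore costs a polynomial factor in queries, although it costs nothing in samples.

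Our algorithm is a multi-level estimator that resolves small eigenvalues with the help of a reusable fermionic state. Our lower bound goes beyond sample-to-query lifting: it shows that a flat block of the spectrum hides the small eigenvalues until the algorithm has antisymmetrized a constant fraction of that block.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

An entropy of an unknown state on many qubits can be estimated efficiently when the state has low rank \cite{WGL24}. The usual input for this task is a circuit that prepares a purification of the state \cite{GL20}, and the aim is a query bound that depends on the rank $r$ and the error $\eps$ alone.

The corresponding sample complexity is now understood. For the von Neumann entropy in dimension $d$ it is $\tTh(d^2/\eps+1/\eps^2)$ \cite{Wan26,CGW26} (see also \cite{FOW26}), and the Tsallis entropies are settled as well \cite{Wan26,CW26}. For states of rank $r$, one simply replaces $d$ by $r$. The reason is that weak Schur sampling is an optimal measurement, and its outcome depends only on the nonzero eigenvalues (see \cite{MdW16}). Lowe and Tan \cite{LT26} give a more general dimension reduction for samples.

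For queries, Chen, Gao, Li, Wang, and Wang \cite{CGL26} developed multi-level estimation for discrete distributions. They asked whether it leads to optimal estimators of quantum entropies, and named the unknown eigenbasis as a possible obstacle. Xiong, Gao, Wang, and Li \cite{XGWL26} then obtained tight bounds in terms of the dimension, for orders at most $1/2$. In terms of the rank, Huang, Li, Zhang, Wu, and Zhang \cite{HLZ26} reduced the cost of the von Neumann entropy from $\tO(r/\eps^2)$ \cite{WGL24} to $\tO(r/\eps)$. The best lower bound was $\tOm(r/\sqrt\eps+1/\eps)$ \cite{Wan26}. It comes from sample-to-query lifting \cite{WZ25,TWZ25,CWZ25}, which yields the square root of the sample complexity and so can give nothing more. This leaves the question:
\[
\textit{What is the query complexity of entropy estimation when only the rank is known?}
\]
We answer it for the von Neumann entropy and for every Tsallis entropy of order below one. Neither of the earlier bounds is tight in general, and the unknown eigenbasis is a provable obstacle.

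\subsection{Main results}

The input is a unitary $\mathcal O$ on two registers $A$ and $B$ with
\[
\mathcal O\ket{\mathbf 0}_A\ket{\mathbf 0}_B=\ket\psi=\sum_i\sqrt{p_i}\,\ket{u_i}_A\ket{v_i}_B .
\]
The Schmidt bases are unknown, and $\rho=\sum_ip_i\ket{u_i}\bra{u_i}$ is promised to have rank at most $r$. A query is one use of $\mathcal O$ or $\mathcal O^\dagger$, possibly controlled. We count queries only, and require success probability $2/3$. The quantities to be estimated are
\[
S_q(\rho)=\frac{\operatorname{tr}\rho^q-1}{1-q}\quad(0<q<1),\qquad S_1(\rho)=-\operatorname{tr}\rho\ln\rho .
\]
The order $q$ is fixed, and tildes hide factors polylogarithmic in $r/\eps$.

In the next two theorems, $r$ is at least a constant and $\eps$ is at most a constant, both depending only on $q$. The upper bounds hold in every dimension. The lower bounds hold whenever $\dim A$ and $\dim B$ exceed $10^6\,r\,(r/\eps)^{2/q}$, so they already apply to states on $O(\log(r/\eps))$ qubits.

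\begin{theorem}[Von Neumann entropy, from Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:vn}
Estimating $S_1(\rho)$ to additive error $\eps$ for states of rank at most $r$ has query complexity
\[
\tTh\left(\min\left\{\frac r\eps,\ \frac{r^{5/4}}{\sqrt\eps}\right\}+\frac1\eps\right).
\]
\end{theorem}

Table~\ref{tab:vn} shows the three regimes. The estimator of \cite{HLZ26} is near-optimal for $\eps\ge r^{-1/2}$, and our estimator improves on it at higher precision.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
 & $\eps\ge r^{-1/2}$ & $r^{-5/2}\le\eps\le r^{-1/2}$ & $\eps\le r^{-5/2}$\\ \hline
Previous upper bound \cite{HLZ26} & \multicolumn{3}{c|}{$\tO(r/\eps)$}\\ \hline
Previous lower bound \cite{Wan26} & \multicolumn{3}{c|}{$\tOm(r/\sqrt\eps+1/\eps)$}\\ \hline
Theorem~\ref{thm:vn} & $\tTh(r/\eps)$ & $\tTh(r^{5/4}/\sqrt\eps)$ & $\tTh(1/\eps)$\\ \hline
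\end{tabular}
\caption{Queries needed for the von Neumann entropy of a rank-$r$ state in large dimension.}
\label{tab:vn}
\end{table}

\begin{theorem}[Tsallis entropy, from Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:tsallis}
For fixed $0<q<1$, estimating $S_q(\rho)$ to additive error $\eps$ for states of rank at most $r$ has query complexity
\[
\tTh\left(\min\left\{\Big(\frac r\eps\Big)^{\frac1q},\ r^{\frac34}\Big(\frac r\eps\Big)^{\frac1{2q}}\right\}+\frac{r^{1-q}}\eps\right).
\]
\end{theorem}

Here the earlier bounds were $\tO((r/\eps)^{1/q})$ \cite{HLZ26} and $\tOm(r^{1/2}(r/\eps)^{1/(2q)}+r^{1-q}/\eps)$ \cite{Wan26}. In both theorems, the upper bound given by the first term of the minimum is that of \cite{HLZ26}. The upper bound with the second term, and the lower bound by the minimum, are new.

For $q\le1/2$ and $\dim A=r$, the complexity is $\tTh(r^{1/2}(r/\eps)^{1/(2q)})$ \cite[Theorem 3]{XGWL26}. This gives a separation.

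\begin{corollary}\label{cor:sep}
For fixed $0<q\le1/2$, and $r,\eps$ as above, estimating $S_q$ for rank-$r$ states in large dimension takes $\tTh(r^{1/4})$ times as many queries as estimating it for $r$-dimensional states.
\end{corollary}

Thus no dimension reduction for purification oracles can have only polylogarithmic overhead.

Distributions on $n$ points are a special case with $r=n$. For $\eps$ polynomially smaller than $n^{-3/2}$, the upper bound in Theorem~\ref{thm:vn} is below $\sqrt n/\eps$. The Shannon entropy lower bound $\Omega(\sqrt n/\eps)$ stated in \cite{SJ25} therefore cannot hold for all $n$ and $\eps$.

\subsection{Techniques}

\paragraph{Limitations of prior approaches.}
An estimator must be sensitive to eigenvalues as small as $\tau=(\eps/r)^{1/q}$. In dimension $d$, a known maximally entangled state gives an encoding of the numbers $\sqrt{p_i/d}$ \cite{GL20}, so this scale is resolved with about $\sqrt{d/\tau}$ queries. Earlier dimension-free algorithms use a block-encoding of $\rho$ and pay $1/\tau$. Lifting cannot explain this difference, because samples do not see the ambient dimension.

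\paragraph{Our algorithm: a fermionic catalyst.}
For a scale $t>0$, consider the paired state
\[
\ket{\Gamma_t}\ \propto\ \prod_i\big(1+\sqrt{p_i/t}\;a_i^\dagger b_i^\dagger\big)\ket{\mathrm{vac}},
\]
where $a_i^\dagger$ and $b_i^\dagger$ create fermions in the unknown modes $u_i$ and $v_i$. It is annihilated by operators that are linear in $\ket\psi$. These operators can be block-encoded with normalization $O(\sqrt r)$ for $t\le1$, without knowledge of the support. Annealing in $t$ then prepares $\ket{\Gamma_t}$ with $\tO(r/\sqrt t)$ queries.

We use the state in two ways. First, its mean number of pairs is $N(t)=\sum_ip_i/(p_i+t)$, and the entropies are integrals of $N$. Second, on its single excitations the annihilating operator has singular values $\sqrt{t+p_i}$. One copy of $\ket{\Gamma_t}$ therefore lets us resolve a smaller scale $\tau$ with $\tO(\sqrt{rt}/\tau)$ queries, and the copy is returned after each use. The two costs balance at $t=\sqrt r\,\tau$, where both equal $r^{3/4}/\sqrt\tau$. Algorithm~\ref{alg:main} summarizes the procedure.

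\begin{algorithm}[htb]
\caption{Overview of the estimator (see Section~\ref{sec:upper} for details)}\label{alg:main}
Set $\tau=(\eps/r)^{1/q}$ and $t_*=\sqrt r\,\tau$, and divide $[\tau,1/\eps]$ into geometric levels\;
On each level above $t_*$, estimate $N(t)$ by counting pairs in copies of $\ket{\Gamma_t}$\;
On each level below $t_*$, estimate the derivative of $N(t)$, using $\ket{\Gamma_{t_*}}$ as a catalyst\;
Interpolate within the levels and integrate to obtain $S_q(\rho)$\;
\end{algorithm}

\paragraph{Our lower bound: removing a light eigenvalue by a change of frame.}
The hard states have a flat \emph{heavy} block of rank $h\approx r/2$ and $h$ \emph{light} eigenvalues. In large dimension, every algorithm can be replaced by one that only creates, permutes and removes particles. Adding a light eigenvalue $s^2$ changes the oracle by $s$, which a hybrid argument would charge at every query. We construct an operator that turns an existing heavy pair into a light pair and commutes with all of the algorithm's own operations. Conjugating by its exponential reduces the change in the oracle from $s$ to $\tO(s^2+s/h)$. As a result, the acceptance probability is nearly a polynomial of logarithmic degree in each light eigenvalue, and moment matching applies.

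The construction needs the Young diagram of the heavy particles to have at most $h/2$ rows. We prove that this holds for about $h^{3/2}$ queries, which is also the cost of preparing $\ket{\Gamma_{1/h}}$. This is why the two bounds meet.

\paragraph{Related ideas.}
The state $\ket{\Gamma_t}$ is a BCS state \cite{BCS57}. We combine it with spectral gap amplification \cite{SB13}, quantum simulated annealing \cite{WA08}, and mean estimation by reflections \cite{Mon15}. Antisymmetrization of copies of a low-rank state is studied in \cite{BBC26}. The lower bound uses symmetrization in the spirit of \cite{AMRR11,Zha19}, the inverse Gram matrix of matchings from Weingarten calculus \cite{CS06}, a Schrieffer--Wolff transformation \cite{BDL11}, and the moment-matching priors of \cite{JVHW15,WY16}.

\subsection{Open questions}
\begin{itemize}
\item What is the rank-dependent complexity of the R\'enyi entropies, and of the Tsallis entropies with $1<q<2$? For R\'enyi entropy a heavy block also increases the tolerated error in $\operatorname{tr}\rho^q$, so the tradeoff is different.
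\item How large can the gap in Corollary~\ref{cor:sep} be for a general spectral property?
\item Our estimator stores many particles. Can its query complexity be reached with only a few copies of the input registers?
\end{itemize}

\section{Preliminaries}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms. A block-encoding of $L$ with normalization $Z$ is a unitary with $L/Z$ as a designated block. Constants may depend on $q$.

The cost of each subroutine below is polylogarithmic in the inverse of its implementation error and of its failure probability. We set both to a sufficiently small inverse polynomial in $r/\eps$ and then omit them. In Section~\ref{sec:catalyst}, tildes also hide logarithms of the parameters of each statement. These parameters and their inverses are at most polynomial in $r/\eps$ in the application.

\subsection{Quantum subroutines}

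\begin{theorem}[Singular value transformation \cite{GSLW19}]\label{thm:qsvt}
Let $0<\gamma\le1/2$. With $\tO(1/\gamma)$ uses of a block-encoding of a contraction and its inverse, one can implement:
\begin{enumerate}
\item block-encodings of the transformations of its singular values $x\ge\gamma$ by $\gamma/(2x)$, from right to left singular vectors, and by $\gamma^2/(2x^2)$, on left singular vectors;
\item a unitary that acts as $+1$ on right singular vectors with $x\le\gamma/2$, and as $-1$ on those with $x\ge\gamma$.
\end{enumerate}
Moreover, with $\tO(1)$ uses of the given operations, one can:
\begin{enumerate}
\setcounter{enumi}{2}
\item convert in either direction between controlled $e^{\pm\ii H}$ and a block-encoding of $H$ with constant normalization, for Hermitian $H$ with $\|H\|\le1/2$;
\item map a state to its normalized projection on a subspace, given controlled reflections about both, if the projection has norm $\Omega(1)$.
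\end{enumerate}
\end{theorem}

\begin{theorem}[Amplitude estimation \cite{BHMT02}]\label{thm:ae}
For a known operator $0\le F\le I$, one copy of $\ket v$ and $O(1/\delta)$ controlled reflections about $\ket v$ suffice to estimate $\bra vF\ket v$ to error $\delta$ with probability at least $3/4$.
\end{theorem}

\begin{theorem}[Variable-time norm estimation \cite{CGJ19}]\label{thm:norm}
Let $W$ be Hermitian with spectrum in $[1/\kappa,1]$. Then $\|W^{-1}\ket v\|$ can be estimated to relative error $\delta$ with $\tO(\kappa/\delta)$ uses of a block-encoding of $W$ with constant normalization, a unitary preparing $\ket v$, and their inverses.
\end{theorem}

\subsection{Young diagrams}\label{sec:young}
The box in row $i$ and column $j$ has content $c=j-i$. Let $V_\lambda$ be the irreducible representation of a unitary group with highest weight $\lambda$. It is \emph{polynomial}, of degree $|\lambda|$, if $\lambda$ is a Young diagram. We use Schur--Weyl duality, the branching rule and Weyl's dimension formula \cite{FH91}, together with the following facts.
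\begin{itemize}
\item[(Y1)] On the $\lambda$-isotypic part of a representation of the symmetric group, the sum of all transpositions that move a given point has only contents of $\lambda$ as eigenvalues \cite{OV96}. In particular, it is at least $1-m$ if $\lambda$ has at most $m$ rows.
\item[(Y2)] For a box $\square$ that can be added to $\lambda$, let $\Pl_\lambda(\square)$ be the product of $\mathrm{hook}/(\mathrm{hook}+1)$ over the boxes of $\lambda$ in the row or column of $\square$. This is the Plancherel transition probability, and $\sum_\square\Pl_\lambda(\square)c(\square)^2=|\lambda|$ \cite{Ker93}. For $\mathrm U(h)$, the hook-content formula gives
\[
\frac{\dim V_{\lambda+\square}}{h\dim V_\lambda}=\Big(1+\frac{c(\square)}h\Big)\Pl_\lambda(\square).
\]
\end{itemize}

\subsection{Polynomial approximations}
Put $\eta(z)=(z^q-z)/(1-q)$ for $q<1$ and $\eta(z)=-z\ln z$ for $q=1$, so that $S_q(\rho)=\sum_i\eta(p_i)$. The next lemma is the dual form of the classical bounds on best polynomial approximation of $\eta$.

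\begin{lemma}[\cite{JVHW15,WY16}]\label{lem:priors}
For fixed $0<q\le1$ and every $m\ge1$, there are two probability measures on $[0,1]$ whose first $m$ moments agree and whose expectations of $\eta$ differ by $\Omega(m^{-2q})$.
\end{lemma}

\section{Multi-Level Estimation with a Fermionic Catalyst}\label{sec:catalyst}

For $t>0$, define
\[
N(t)=\sum_i\frac{p_i}{p_i+t},\qquad V(t)=-tN'(t)=\sum_i\frac{p_it}{(p_i+t)^2},\qquad n_t=\min\{r,1/t\}.
\]
Then $V(t)\le N(t)\le n_t$. This section gives one estimator for $N$ and one for $V$.

\subsection{The paired state}

Fix an integer $M\ge1$, the number of flavors. Let $\cF$ be the fermionic Fock space over $(A\otimes\CC^M)\oplus(B\otimes\CC^M)$. Extend the Schmidt vectors to orthonormal bases, with $p_i=0$ for the new indices. Let $a_{if}$ and $b_{if}$ annihilate the modes $u_i\otimes f$ and $v_i\otimes f$. Call a mode \emph{supported} if $p_i>0$, and let $\cF_0\subseteq\cF$ be the Fock space of the supported modes. With $\tan\theta_i=\sqrt{p_i/t}$, define
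\begin{gather*}
\ket{\Gamma_t}=\prod_{i,f}\big(\cos\theta_i+\sin\theta_i\,a_{if}^\dagger b_{if}^\dagger\big)\ket{\mathrm{vac}}\in\cF_0,\\
\alpha_{if}=\cos\theta_i\,a_{if}-\sin\theta_i\,b_{if}^\dagger,\qquad
\beta_{if}=\cos\theta_i\,b_{if}+\sin\theta_i\,a_{if}^\dagger .
\end{gather*}
The operators $\alpha_{if},\beta_{if}$ satisfy the canonical anticommutation relations, and $\ket{\Gamma_t}$ is their vacuum. The number of pairs in $\ket{\Gamma_t}$ is a sum of independent Bernoulli variables, with mean $MN(t)$ and variance $MV(t)$.

Consider the maps that extract a fermion into a register, and insert a register as a fermion:
\[
\Ext_A=\sum_{i,f}\ket{u_i,f}\otimes a_{if},\qquad \Ins_B=\sum_{i,f}\ket f\bra{v_i}\otimes b_{if}^\dagger .
\]
They do not depend on the choice of bases, so they are known to the algorithm. Define $\Ext_B$ and $\Ins_A$ in the same way, and put
\begin{align*}
L_A&=\sqrt t\,\Ext_A-\Ins_B(\ket\psi\otimes I)=\sum_{i,f}\sqrt{t+p_i}\,\ket{u_i,f}\otimes\alpha_{if},\\
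L_B&=\sqrt t\,\Ext_B+\Ins_A(\ket\psi\otimes I)=\sum_{i,f}\sqrt{t+p_i}\,\ket{v_i,f}\otimes\beta_{if}.
\end{align*}
Let $\Delta_n$ project onto states with at most $n$ fermions.

\begin{lemma}\label{lem:encode}
With one query, one can block-encode an operator $\widetilde L_A$ with normalization $\sqrt{tn}+\sqrt{r+M}$ such that $\widetilde L_A$ and $\widetilde L_A^\dagger$ agree with $L_A\Delta_n$ and its adjoint on all vectors whose occupied $B$-modes are supported. The same holds with $A$ and $B$ exchanged.
\end{lemma}
\begin{proof}
The operator $\Ext_A^\dagger\Ext_A$ counts $A$-fermions, so $\|\Ext_A\Delta_n\|\le\sqrt n$. Next,
\[
\Ins_B^\dagger\Ins_B=M-\sum_{i,j}\ket{v_i}\bra{v_j}\otimes\sum_fb_{jf}^\dagger b_{if}=M-J .
\]
In first quantization, $J$ is the sum of the swaps of the input register with the $B$-part of each $B$-fermion. It preserves the subspace on which all these registers lie in the span of the supported $v_i$. That span has dimension at most $r$, so $J\ge1-r$ on this subspace by (Y1).

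Delete from $\Ins_B$ all singular values above $\sqrt{r+M}$. The result is a known operator of norm at most $\sqrt{r+M}$, and it agrees with $\Ins_B$ on this subspace. Its adjoint agrees with $\Ins_B^\dagger$ on vectors with supported $B$-modes, because $\Ins_B^\dagger$ maps them into the subspace. Compose it with the preparation of $\ket\psi$ and with $\Delta_n$, and take a linear combination with $\Ext_A\Delta_n$.
\end{proof}

\begin{lemma}\label{lem:reflect}
For $0<t\le M$, the controlled reflection about $\ket{\Gamma_t}$ can be implemented on $\cF_0$ with $\tO(\sqrt{(r+M)/t})$ queries.
\end{lemma}
\begin{proof}
Let $L$ be $L_A$ stacked on $L_B$. On $\cF_0$,
\[
H:=L^\dagger L=\sum_{i,f}(t+p_i)\big(\alpha_{if}^\dagger\alpha_{if}+\beta_{if}^\dagger\beta_{if}\big)\ \ge\ t\,\big(I-\ket{\Gamma_t}\bra{\Gamma_t}\big),
\]
and also $H\ket{\Gamma_t}=0$ and $\|H\|\le2M(rt+1)$. By a Chernoff bound, $\|(I-\Delta_n)\ket{\Gamma_t}\|\le\delta$ for some $n=O(M/t+\log(1/\delta))$. Since $t\le M$, Lemma~\ref{lem:encode} encodes $L\Delta_n$ on $\cF_0$ with normalization $\tO(\sqrt{r+M})$.

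Compress $H$ to $\Delta_n\cF_0$. By the min-max principle, all eigenvalues but the lowest are at least $t$. The trial vector $\Delta_n\ket{\Gamma_t}$ shows that the lowest is $O(\delta^2\|H\|)$. By the displayed inequality, its eigenvector is within $O(\delta\sqrt{\|H\|/t})$ of $\ket{\Gamma_t}$. Take $\delta$ inverse-polynomially small. Apply Theorem~\ref{thm:qsvt}(2) on the range of $\Delta_n$, and apply $-1$ on its complement.
\end{proof}

\begin{lemma}\label{lem:prepare}
For $0<t\le M$, the state $\ket{\Gamma_t}$ can be prepared with $\tO(\sqrt{n_tM(r+M)/t})$ queries.
\end{lemma}
\begin{proof}
We have $\langle\mathrm{vac}|\Gamma_M\rangle=\prod_i(1+p_i/M)^{-M/2}\ge e^{-1/2}$. Decrease the scale $u$ from $M$ to $t$, changing $\ln u$ by at most $1/\sqrt{Mn_t}$ in each step. As $Mn_t\ge1$, this takes $\tO(\sqrt{Mn_t})$ steps. For $u\ge t$,
\[
\sum_i\Big(\frac{\mathrm d\theta_i}{\mathrm d\ln u}\Big)^2=\frac{V(u)}4\le\frac{n_t}4 .
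\]
Hence the changes $\delta_i$ of the angles in one step satisfy $M\sum_i\delta_i^2\le1/4$. Consecutive states have overlap $\prod_i\cos^M\delta_i\ge7/8$. Move from each state to the next by Theorem~\ref{thm:qsvt}(4) and Lemma~\ref{lem:reflect}.
\end{proof}

\subsection{The upper levels: counting pairs}

\begin{proposition}\label{prop:count}
Let $\delta>0$, $M=\lceil1/\delta\rceil$ and $0<t\le M$. Then $N(t)$ can be estimated to error $\delta$ with
\[
\tO\left(\sqrt{\frac{n_t}t}\left(\sqrt r+\sqrt{\frac r\delta}+\frac1\delta\right)\right)\text{ queries.}
\]
\end{proposition}
\begin{proof}
It suffices to estimate the mean number of pairs in $\ket{\Gamma_t}$ to error $1$. Measure this number in one copy, and take a window of length $w=\tO(\sqrt{Mn_t})$ centered at the outcome. By Bernstein's inequality, with high probability, clipping the number of pairs to this window changes its mean by at most $1/2$.

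Estimate the clipped mean to error $1/2$ by Theorem~\ref{thm:ae}, using a fresh copy and $O(w)$ reflections. By Lemmas~\ref{lem:reflect} and~\ref{lem:prepare}, the cost is $\tO(\sqrt{n_tM(r+M)/t})$. Finally, substitute $M\le1+1/\delta$.
\end{proof}

\subsection{The lower levels: using the catalyst}

Now take $M=1$ and drop the flavor index. Let $\ket\bot$ be a flag state orthogonal to $A\otimes B$. Define
\[
\ket\chi=\frac1{4\sqrt r}\sum_i\sin\theta_i\cos\theta_i\ket{u_i}\ket{v_i},\qquad \ket{v}=\frac{\ket\bot+\ket\chi}{\sqrt{1+\|\chi\|^2}},
\]
and note that $\|\chi\|\le1$.

\begin{lemma}\label{lem:catalyst}
Let $0<t\le1$. Given one copy of $\ket{\Gamma_t}$, each of the following unitaries, as well as its controlled version and inverse, can be applied with $\tO(\sqrt{r/t})$ queries, leaving the copy unchanged:
\begin{enumerate}
\item a block-encoding of $t(t+\rho)^{-1}$ with constant normalization;
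\item a unitary preparing $\ket v$.
\end{enumerate}
\end{lemma}
\begin{proof}
For every $i$, including those with $p_i=0$,
\[
L_A\,\alpha_i^\dagger\ket{\Gamma_t}=\sqrt{t+p_i}\,\ket{u_i}\ket{\Gamma_t},\qquad
L_A^\dagger\ket{u_i}\ket{\Gamma_t}=\sqrt{t+p_i}\,\alpha_i^\dagger\ket{\Gamma_t}.
\]
These vectors have at most $2r+1$ fermions, and their occupied $B$-modes are supported. Apply Lemma~\ref{lem:encode} with $n=2r+1$ and normalization $4\sqrt r$. The vectors above are then singular vectors of the encoded contraction. Their singular values are $x_i=\gamma/\cos\theta_i\ge\gamma$, where $\gamma=\sqrt t/(4\sqrt r)$.

(1) Transforming by $\gamma^2/(2x^2)$ encodes a Hermitian operator with eigenvalue $\frac12\cos^2\theta_i$ on $\ket{u_i}\ket{\Gamma_t}$. Halve it and exponentiate it by Theorem~\ref{thm:qsvt}(3). This applies $\exp(\pm\frac\ii4t(t+\rho)^{-1})$ to $A$, and it restores both the catalyst and the ancillas. Convert this unitary on $A$ back into a block-encoding.

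(2) Since $b_i=\cos\theta_i\,\beta_i-\sin\theta_i\,\alpha_i^\dagger$, we have
\[
-\Ext_B\ket{\Gamma_t}=\sum_i\sin\theta_i\ket{v_i}\otimes\alpha_i^\dagger\ket{\Gamma_t}.
\]
Apply the known contraction $-\Ext_B\Delta_{2r}/(2\sqrt r)$, and then the transformation by $\gamma/(2x)$. This block-encodes a map sending $\ket{\Gamma_t}$ to $\ket\chi\ket{\Gamma_t}$. A linear combination with the map that appends $\ket\bot$ gives $\ket v\ket{\Gamma_t}$ with amplitude at least $1/2$. By Theorem~\ref{thm:qsvt}(4) and Lemma~\ref{lem:reflect}, we obtain a circuit $U$ with $U\ket{\mathbf0}\ket{\Gamma_t}=\ket v\ket{\Gamma_t}$.

Add a qubit, and conjugate the reflection about $\ket-\ket{\mathbf0}\ket{\Gamma_t}$ by controlled-$U$. The result, with the appropriate sign, is $I-2\ket{w}\bra{w}\otimes\ket{\Gamma_t}\bra{\Gamma_t}$, where $\ket w=(\ket0\ket{\mathbf0}-\ket1\ket v)/\sqrt2$. It preserves the catalyst and exchanges $\ket0\ket{\mathbf0}$ with $\ket1\ket v$.

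It remains to check that Lemma~\ref{lem:reflect} is used within its range of validity, since $U^\dagger$ may leave $\cF_0$. For $M=1$ and $t\le1$, use the cutoff $n=2r$ in that lemma. There are then at most $2r$ swaps in $J$, so $\|\Ins_B\Delta_n\|\le\sqrt{2r+1}$ on the whole space, and likewise for $\Ins_A$. No singular values need to be deleted, $H\ge t(I-\ket{\Gamma_t}\bra{\Gamma_t})$ holds on all of $\cF$, and $\Delta_n\ket{\Gamma_t}=\ket{\Gamma_t}$. The reflection is therefore valid on all of $\cF$ at the same cost.
\end{proof}

\begin{proposition}\label{prop:small}
Let $0<u\le t\le1$ and $0<\delta\le r$. Then $V(u)$ can be estimated to error $\delta$ with
\[
\tO\left(\frac r{\sqrt t}+\frac{r^{3/2}\sqrt t}{u\,\delta}\right)\text{ queries.}
\]
\end{proposition}
\begin{proof}
Prepare $\ket{\Gamma_t}$ with $\tO(r/\sqrt t)$ queries. Let $W$ act as $1$ on $\ket\bot$, and on $A\otimes B$ as
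\[
\frac{\rho+u}{\rho+t}=I-\Big(1-\frac ut\Big)\frac t{t+\rho}.
\]
Its spectrum lies in $[u/t,1]$, and Lemma~\ref{lem:catalyst} provides a block-encoding of it. Since $\sin\theta_i\cos\theta_i=\sqrt{p_it}/(p_i+t)$,
\[
\frac{\|W^{-1}\ket v\|^2}{|\langle\bot|v\rangle|^2}=1+\frac{t\,V(u)}{16\,r\,u}.
\]
The denominator is at least $1/2$. Estimate it by Theorem~\ref{thm:ae} and the numerator by Theorem~\ref{thm:norm}, both to relative error $\delta'$. This determines $V(u)$ to error $O(\delta'(V(u)+ru/t))=O(\delta'r)$. With $\delta'=\Theta(\delta/r)$ we make $\tO(tr/(u\delta))$ calls to Lemma~\ref{lem:catalyst}, each of cost $\tO(\sqrt{r/t})$.
\end{proof}

\section{Entropy Estimation}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Fix $0<q\le1$. Let $r\ge2$, $0<\eps<1/10$ and $\tau=(\eps/r)^{1/q}$. In any dimension, $S_q(\rho)$ can be estimated to error $\eps$ for states of rank at most $r$ with
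\[
\tO\left(\min\left\{\frac1\tau,\ \frac{r^{3/4}}{\sqrt\tau}\right\}+\frac{r^{1-q}}\eps\right)\text{ queries.}
\]
\end{theorem}
\begin{proof}
The bound $\tO(1/\tau)$ is \cite[Theorems 4.1 and 4.2]{HLZ26}. We prove the other bound. It is enough to reach error $\tO(\eps)$, because $\eps$ can then be divided by a polylogarithmic factor.

\paragraph{Integral representation.}
Let $c_q=\frac{\sin\pi q}{\pi(1-q)}$ for $q<1$, and $c_1=1$. The identity $\eta(p)=c_q\int_0^\infty\big(\frac p{p+t}-\frac p{1+t}\big)t^{q-1}\,\mathrm dt$ gives
\begin{equation}\label{eq:integral}
S_q(\rho)=c_q\int_0^\infty\Big(N(t)-\frac1{1+t}\Big)t^{q-1}\,\mathrm dt .
\end{equation}
The bracket lies between $0$ and $\min\{r,t^{-2}\}$. So the ranges $t<\tau$ and $t>1/\eps$ contribute $O(r\tau^q+\eps^{2-q})=O(\eps)$.

\paragraph{Error analysis.}
Put $t_*=\sqrt r\,\tau\le1$ and $\delta(t)=\eps t^{-q}$. Divide each of $[\tau,t_*]$ and $[t_*,1/\eps]$ into $O(\log(r/\eps))$ intervals whose endpoints have ratio at most $2$. Take $m=\Theta(\log(r/\eps))$ Chebyshev nodes in each interval.
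\begin{itemize}
\item At each node $t\ge t_*$, estimate $N(t)$ to error $\delta(t)$ by Proposition~\ref{prop:count}. Its hypothesis $t\le\lceil t^q/\eps\rceil$ holds because $t\le1/\eps$.
\item At each node $t\le t_*$, estimate $V(t)$ to error $\delta(t)\le r$ by Proposition~\ref{prop:small}, with a catalyst at scale $t_*$.
\end{itemize}
Both $N$ and $V$ are analytic and bounded by $r$ on the half-plane $\operatorname{Re}t>0$. Interpolation on each interval therefore has error $O(r2^{-m})$, and it amplifies errors at the nodes by $O(\log m)$. We thus know $N$ on $[t_*,1/\eps]$ and $V$ on $[\tau,t_*]$ to error $\tO(\delta(t))$. The formula $N(t)=N(t_*)+\int_t^{t_*}V(u)\,\mathrm du/u$ then gives $N$ to error $\tO(\delta(t))$ on $[\tau,t_*]$ too. The resulting error in \eqref{eq:integral} is $\tO\big(\int_\tau^{1/\eps}\eps\,\mathrm dt/t\big)=\tO(\eps)$.

\paragraph{Complexity analysis.}
For $t\ge\tau$ we have $t\,\delta(t)\ge\eps\tau^{1-q}=r\tau$. A node below $t_*$ therefore costs
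\[
\tO\Big(\frac r{\sqrt{t_*}}+\frac{\sqrt{rt_*}}\tau\Big)=\tO\Big(\frac{r^{3/4}}{\sqrt\tau}\Big).
\]
At a node $t\ge t_*$, the first two terms in Proposition~\ref{prop:count} are at most $r/\sqrt{t_*}$ and $r/\sqrt{t\delta(t)}\le\sqrt{r/\tau}$. The third is $\sqrt{n_t}\,t^{q-1/2}/\eps$. For $q\ge1/2$, it is largest at $t=1/r$, where it equals $r^{1-q}/\eps$. For $q<1/2$, it is at most $\sqrt r\,\tau^{q-1/2}/\eps=1/\sqrt{r\tau}$. Summing over the $O(\log^2(r/\eps))$ nodes proves the bound.
\end{proof}

\section{Lower Bounds}

Give each of $A$ and $B$ orthonormal vectors $\ket{\mathbf0},\ket1,\dots,\ket D$. In this section $\ket\bot=\ket{\mathbf0}\ket{\mathbf0}$ and $\cQ=\CC\ket\bot\oplus(\CC^D\otimes\CC^D)$. For a vector $\phi\in\CC^D\otimes\CC^D$, not necessarily normalized, put
\[
P_\phi=\ket\phi\bra\bot,\qquad H_\phi=P_\phi+P_\phi^\dagger .
\]
Our hard oracles are the unitaries $e^{-\ii\sqrt\mu H_\phi}$ with $\mu>0$. Such an oracle prepares
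\begin{equation}\label{eq:prepared}
\cos\vartheta\,\ket\bot-\ii\sin\vartheta\,\frac{\ket\phi}{\|\phi\|},\qquad\vartheta=\sqrt\mu\,\|\phi\| .
\end{equation}

\subsection{Reduction to covariant algorithms}

The group $G=\mathrm U(D)\times\mathrm U(D)$ acts on $\cQ$ and fixes $\ket\bot$. An irreducible representation of $G$ is polynomial if both of its factors are, and its degree is the larger of their degrees.

\begin{definition}
A \emph{covariant algorithm of duration $\Lambda$} acts on $(\cQ\otimes W)\oplus W'$, where $W$ and $W'$ are finite sums of polynomial representations of $G$. It starts in a $G$-invariant unit vector. It alternates unitaries that commute with $G$ and evolutions under $(H_\phi\otimes I)\oplus0$, of total time at most $\Lambda$. It accepts according to a projector that commutes with $G$.
\end{definition}

\begin{lemma}\label{lem:sym}
Let $\mathcal A$ make $T\ge1$ queries, and let $D\ge10^6rT^2$ and $\mu>0$. There is a covariant algorithm of duration $T\sqrt\mu$ with the following property. For every $\phi\neq0$ of Schmidt rank at most $r$, its acceptance probability is within $0.01$ of that of $\mathcal A$ on $e^{-\ii\sqrt\mu H_{g\phi}}$, averaged over Haar-random $g\in G$.
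\end{lemma}
\begin{proof}
Conjugating a query by $I-2\ket\bot\bra\bot$ inverts it. So we may assume that $\mathcal A$ is unitary and acts on a space $(\cQ\otimes W_0)\oplus W_1$, with every query a forward query on the first summand. Let $R(g)$ act by $g$ on this copy of $\cQ$, and trivially otherwise.

Consider square-integrable functions $f$ from $G$ to this space, with the action $(\gamma f)(g)=R(\gamma)f(g\gamma)$. Replace each unitary $U$ of $\mathcal A$ by pointwise multiplication by $R(g)^\dagger UR(g)$, and do the same for the final projector. These operators commute with the action. Replace the initial vector $v_0$ by the invariant function $g\mapsto R(g)^\dagger v_0$. Querying $O=e^{-\ii\sqrt\mu H_\phi}$ pointwise now gives exactly the averaged acceptance probability.

The queried summand is $\cQ\otimes\widehat W$, where $\widehat W=L^2(G)\otimes W_0$. Let $W\subset\widehat W$ be the polynomial part of degree at most $T$. Modify each query so that it acts on $\cQ\otimes W$ only. By induction, the modified state after $j$ queries lies in the polynomial part of degree at most $j$. Restricted to the polynomial part of degree at most $T+1$, the modified algorithm is therefore covariant.

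To bound the change, let $v$ be the component in $\cQ\otimes W^\perp$ of the modified state before a query. It is polynomial of degree at most $T$. Hence it has no $\ket\bot$ part, and its $\widehat W$-types are non-polynomial. Write $v=v_A+v_B$ orthogonally, where $v_A$ collects the types that are non-polynomial on the $A$ side.

If $V_\lambda\subset\CC^D\otimes V_\nu$ is polynomial and $V_\nu$ is not, then $\lambda_D=0$ and $\nu=\lambda-e_D$. In particular, distinct $\lambda$ give distinct $\nu$. Let $\iota$ be the inclusion. The map $\bra x\otimes y\mapsto(\bra x\otimes I)\iota y$ is an intertwiner onto $V_\nu$, and its squared Frobenius norm is $\dim V_\lambda$. By Schur's lemma and Weyl's formula, its squared operator norm is
\[
\frac{\dim V_\lambda}{\dim V_\nu}=\prod_{i<D}\frac{\lambda_i+D-i}{\lambda_i+D-i+1}\le\prod_{T<i<D}\frac{D-i}{D-i+1}=\frac1{D-T}.
\]
Thus $\|\bra x_Av_A\|\le\|v_A\|/\sqrt{D-T}$ for every unit vector $x$, and likewise for $v_B$ on the $B$ side. The Schmidt coefficients of $\hat\phi=\phi/\|\phi\|$ sum to at most $\sqrt r$. Therefore
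\[
\|(O-I)v\|\le2\|\bra{\hat\phi}v\|\le2\sqrt{2r/(D-T)} .
\]
Summing over the queries, the acceptance probability changes by at most $4T\sqrt{2r/(D-T)}<0.01$.
\end{proof}

Call the labels $1,\dots,h$ \emph{heavy}, and let $\omega=h^{-1/2}\sum_{j\le h}\ket j\ket j$. Fix one further label $\star$, called \emph{marked}. The following theorem is the core of the lower bound.

\begin{theorem}\label{thm:lowdeg}
Let $h$ be sufficiently large, let $\ell=\lceil\log_2h\rceil$, and let
\[
h\le\Lambda\le2^{-12}h^{3/2}/\ell^2,\qquad\xi=\frac1{\ell^2\Lambda}.
\]
Let $\zeta\in\CC^D\otimes\CC^D$ have norm at most $1$ and involve neither heavy nor marked labels. For every covariant algorithm of duration $\Lambda$, the acceptance probability on $\phi=\omega+\zeta+\sqrt x\,\ket\star\ket\star$ is within $h^{-2}$ of a polynomial in $x$ of degree at most $5\ell$, uniformly for $x\in[0,\xi]$.
\end{theorem}

We prove it in the next three subsections.

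\subsection{Turning a heavy pair into a marked pair}

Let $\cS$ be the subspace of vectors that are invariant under $u\otimes\bar u$ for every $u\in\mathrm U(h)\times\mathrm U(1)$ acting on the heavy and marked labels. The algorithm stays in $\cS$, and from now on all operators are restricted to $\cS$. On $\cS$, the two sides have equal numbers of heavy particles, and an equal number $k$ of marked particles. The \emph{shape} of a vector is its isotypic type under $\mathrm U(h)$ acting on the $A$ side. Write $P_\star$ for $P_{\ket\star\ket\star}$.

A \emph{natural operator} is a family of operators on the tensor spaces $(\CC^D)^{\otimes n}\otimes(\CC^D)^{\otimes n'}$ that commute with the permutations of each side. By Schur--Weyl duality, it amounts to one operator on each irreducible polynomial representation. It therefore acts on every polynomial representation and commutes with every intertwiner. In particular, it commutes with the algorithm's unitaries and final projector. Functions of $k$ and of the shape are natural.

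\begin{lemma}\label{lem:X}
There is a natural operator $X$ that raises $k$ by one, removes one box from the shape, and commutes with $P_\star$ and $H_\zeta$. Moreover, suppose that $v\in\cS$ is a unit vector supported on $k\le K$ and on shapes with at most $n$ boxes and at most $h/2$ rows. Then
\begin{gather*}
[X,P_\omega]v=P_\star v,\qquad\|Xv\|\le(K+1)\sqrt{2n},\\
\|[X,P_\omega^\dagger]v\|\le\frac{2(K+1)}h,\qquad\|[X,P_\star^\dagger]v\|\le2(K+1).
\end{gather*}
\end{lemma}
\begin{proof}
Every polynomial representation embeds in a sum of tensor spaces, and the query operators vanish on $W'$. So we may take $W$ to be a tensor space. Then $\cQ\otimes W$ is the sum of $W$ and a tensor space with one more position on each side. We call the extra positions $0$. The letters $a$ and $b$ denote positions on the $A$ side and on the $B$ side.

\paragraph{Matchings.}
Fix the heavy positions and the labels at all other positions. Different choices give orthogonal subspaces. The invariant vectors are spanned by the perfect matchings of the heavy positions, where each edge $(a,b)$ carries a copy of $\omega$.

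Formal sums of matchings form the group algebra of a symmetric group. By Schur--Weyl duality, its blocks with more than $h$ rows represent the zero vector, and each other block $\lambda$ maps bijectively onto the invariant vectors of shape $\lambda$. So every vector has a unique \emph{reduced} expansion, which uses only blocks with at most $h$ rows. This notion is symmetric in $A$ and $B$.

Let $\partial_{ab}$ act on the reduced expansion by deleting the edge $(a,b)$, with its two positions, and discarding the matchings that lack this edge. By the branching rule, this removes one box and leaves the expansion reduced. Similarly, adding an edge adds one box, and it leaves the expansion reduced if there were fewer than $h$ rows.

The contraction $\bra\omega_{ab}$ deletes the edge $(a,b)$ if it is present. Otherwise it replaces the edges $(a,b')$ and $(a',b)$ by $(a',b')$, with a factor $1/h$. Let $J_a$ be the sum of the transpositions of $a$ with the other heavy $A$-positions. When $a$ is heavy, this rule says that
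\[
\bra\omega_{ab}=\partial_{ab}\Big(1+\frac{J_a}h\Big),\qquad\sum_b\ket\omega\bra\omega_{ab}=1+\frac{J_a}h .
\]
Hence $\sum_b\partial_{ab}^\dagger\partial_{ab}=(1+J_a/h)^{-1}$ there. By (Y1) and symmetry, on shapes with at most $h/2$ rows,
\begin{equation}\label{eq:dual}
\sum_b\partial_{ab}^\dagger\partial_{ab}\le2\cdot\mathbf 1[a\text{ is heavy}],\qquad
\sum_a\partial_{ab}^\dagger\partial_{ab}\le2\cdot\mathbf 1[b\text{ is heavy}].
\end{equation}

\paragraph{The operator.}
Define $X=\sum_{a,b}\ket{\star\star}_{ab}\,\partial_{ab}$ on $\cS$, and $X=0$ on $\cS^\perp$. It replaces one edge by two marked particles, in all possible ways. It is natural, and it commutes with $P_\star$ and $H_\zeta$.

A basis vector with at most $K+1$ marked particles on each side has at most $(K+1)^2$ marked pairs $(a,b)$. So, for vectors $v_{ab}$ with $k\le K$, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
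\Big\|\sum_{a,b}\ket{\star\star}_{ab}\,v_{ab}\Big\|^2\le(K+1)^2\sum_{a,b}\|v_{ab}\|^2 .
\end{equation}
With \eqref{eq:dual}, this proves the bound on $\|Xv\|$.

\paragraph{The commutators.}
The operator $P_\omega$ adds the edge $(0,0)$. Marking an old edge commutes with it, and marking the new edge gives $P_\star$. Thus $[X,P_\omega]v=P_\star v$.

The operator $P_\omega^\dagger$ contracts the positions $(0,0)$. Marking an edge that avoids both positions commutes with it. Marking an edge that meets them makes the contraction vanish. What remains is to mark the new edge created by the contraction:
\[
[X,P_\omega^\dagger]v=\frac1h\ket\bot\otimes\sum_{a,b\ne0}\ket{\star\star}_{ab}\,\partial_{a0}\,\partial_{0b}\,v .
\]
Using \eqref{eq:dual} twice gives $\sum_{a,b}\|\partial_{a0}\partial_{0b}v\|^2\le4$, and \eqref{eq:cs} gives the stated bound.

Finally, the terms of $X$ with $a,b\ne0$ commute with $P_\star^\dagger$. Therefore
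\[
[P_\star^\dagger,X]v=P_\star^\dagger\sum_{a=0\text{ or }b=0}\ket{\star\star}_{ab}\,\partial_{ab}v ,
\]
which has norm at most $2(K+1)$ by \eqref{eq:dual} and \eqref{eq:cs}.
\end{proof}

\subsection{Tall shapes grow slowly}

For a diagram $\lambda$, let $\lambda_{>a}$ be the diagram formed by its rows after the first $a$.

\begin{lemma}\label{lem:rows}
Let $a\ge0$ and $w\ge1$ be integers. On shapes with $|\lambda_{>a}|\le m$, the part of $P_\omega$ that adds a box in a row beyond $a+2w$ has norm at most $\sqrt m/w$.
\end{lemma}
\begin{proof}
The $A$ half of $\omega$ is maximally mixed on $\CC^h$. The partial trace of an isotypic projector over this half commutes with $\mathrm U(h)$. Hence distinct input shapes contribute no cross terms, and shape $\lambda$ becomes $\lambda+\square$ with probability $\dim V_{\lambda+\square}/(h\dim V_\lambda)$. By (Y2), we must show that
\[
\sum_{\square\text{ beyond row }a+2w}\Big(1+\frac{c(\square)}h\Big)\Pl_\lambda(\square)\le\frac m{w^2}.
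\]
This is trivial if $m\ge w^2$, so assume that $m<w^2$.

Each box in the sum can also be added to $\bar\lambda=\lambda_{>a}$, where at least $2w$ rows lie above it. Its column index is therefore at most $m/(2w)<w/2$. Its content in $\bar\lambda$ is less than $-w$, and its content in $\lambda$ is negative. Hook lengths in the rows beyond $a$ are the same in $\lambda$ and $\bar\lambda$, so $\Pl_\lambda(\square)\le\Pl_{\bar\lambda}(\square)$. Markov's inequality and (Y2), applied to $\bar\lambda$, now bound the sum by $|\bar\lambda|/w^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowdeg}}

Write $x=s^2$. The query Hamiltonian is $H(s)=H_0+s(P_\star+P_\star^\dagger)$, where $H_0=H_\omega+H_\zeta$ and $\|H_0\|\le2$. All constants in this proof are absolute.

\paragraph{A potential.}
Set
\[
K=4\ell,\qquad w=\Big\lfloor\frac h{16\ell}\Big\rfloor,\qquad m_j=\max\Big\{\frac{32\Lambda}{2^j},\ \frac h8\Big\}\quad(0\le j\le\ell).
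\]
Then $m_0=32\Lambda$, $m_\ell=h/8$ and $m_{j-1}\le2m_j$. Let $n_j$ be the number of boxes of the shape beyond row $2jw$. Define the natural operators
\[
\Phi=k+K\sum_{j=0}^\ell\frac{n_j}{m_j},\qquad\Pi=\mathbf 1[\Phi\le K],\qquad\Pi'=\mathbf 1[\Phi\le K-4].
\]
On the range of $\Pi$ we have $k\le K$ and $n_j\le m_j$. So the shape has at most $32\Lambda$ boxes and at most $2\ell w+m_\ell\le h/4$ rows, and Lemma~\ref{lem:X} applies. One box changes $\Phi$ by $O(\ell^2/h)$. Hence each of $X$, $P_\omega$, $P_\star$ and their adjoints changes $\Phi$ by at most $2$.

Write $\|O\|_\Phi=\|e^\Phi Oe^{-\Phi}\|$. If $O$ changes $k$ by at most two and the shape by at most two boxes, then
\begin{equation}\label{eq:weighted}
\|O\|_\Phi\le C\|O\|
\end{equation}
for a constant $C$. To see this, split $O$ into five parts according to the change in $k$. Split each of these into $O(\ell^2)$ pieces according to the change in $(n_0,\dots,n_\ell)$. Every part and piece is an average of unitary conjugates of $O$ with phases, so it has norm at most $\|O\|$. Conjugation by $e^\Phi$ multiplies each part by at most $e^2$, and each of its pieces by a further factor $1+O(\ell^2/h)$.

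\paragraph{Growth under the unperturbed oracle.}
Let $P_j$ be the part of $P_\omega$ that adds a box beyond row $2jw$. By telescoping,
\[
e^{\pm\Phi}P_\omega e^{\mp\Phi}-P_\omega=\sum_{j=0}^\ell\epsilon_j^\pm P_j,\qquad|\epsilon_j^\pm|\le\frac{2K}{m_j}.
\]
We have $\|P_0\|\le1$. For $j\ge1$, Lemma~\ref{lem:rows} gives $\|P_j\Pi\|\le\sqrt{m_{j-1}}/w$, and $\sqrt{m_{j-1}}/m_j\le4/\sqrt h$. Since $H_\zeta$ commutes with $\Phi$,
\begin{equation}\label{eq:drift}
\big\|e^\Phi\Pi H_0\Pi e^{-\Phi}-\Pi H_0\Pi\big\|\le4K\Big(\frac1{32\Lambda}+\frac{4\ell}{w\sqrt h}\Big)\le\frac K{4\Lambda}.
\end{equation}
The last step uses $w\ge h/(32\ell)$ and the upper bound on $\Lambda$.

\paragraph{The change of frame.}
Define
\[
Y=\Pi(X-X^\dagger)\Pi,\qquad E=[Y,H_0]-P_\star-P_\star^\dagger,\qquad F=[Y,P_\star+P_\star^\dagger].
\]
Differentiating in $s$ gives the exact identity
\begin{equation}\label{eq:frame}
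e^{-sY}H(s)e^{sY}=H_0-\int_0^se^{-uY}(E+uF)e^{uY}\,\mathrm du .
\end{equation}
On the range of $\Pi'$, the cutoffs in $Y$ do not affect these commutators. Thus
\[
E\Pi'=(E_1+E_1^\dagger)\Pi',\qquad F\Pi'=(F_1+F_1^\dagger)\Pi',
\]
where $E_1=[X,H_0]-P_\star$ and $F_1=[X,P_\star^\dagger]$. By Lemma~\ref{lem:X}, $E_1\Pi=[X,P_\omega^\dagger]\Pi$. Also $\Pi'E_1=\Pi'E_1\Pi$ and $\Pi'F_1=\Pi'F_1\Pi$, which controls the adjoint terms. The lemma therefore gives
\begin{equation}\label{eq:norms}
\|Y\|=O(\ell\sqrt\Lambda),\qquad\|E\Pi'\|=O(\ell/h),\qquad\|F\Pi'\|=O(\ell).
\end{equation}
Without the projector, we still have $\|E\|,\|F\|=O(\ell\sqrt\Lambda)$.

For real $s$, the operator $e^{sY}$ is natural and unitary. It commutes with the algorithm's unitaries and final projector. It fixes the initial vector, because $Y$ vanishes on the trivial representation. So running the algorithm with the Hamiltonian \eqref{eq:frame} gives the same acceptance probability as running it with $H(s)$.

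\paragraph{An analytic approximation.}
For complex $s$, let $y_s$ be the vector obtained by running the algorithm with the generator
\[
\widetilde H(s)=\Pi H_0\Pi-\int_0^se^{-uY}(E+uF)\Pi'e^{uY}\,\mathrm du ,
\]
which need not be Hermitian. At every time, $y_s$ is an entire function of $s$.

Suppose that $|s|^2\le2\xi$. By \eqref{eq:weighted} and \eqref{eq:norms}, $\|e^{\pm uY}\|_\Phi=O(1)$ for $|u|\le|s|$. The integral therefore has $\|\cdot\|_\Phi$-norm
\[
O\Big(\frac{|s|\ell}h+|s|^2\ell\Big)=O\Big(\frac1{h\sqrt\Lambda}+\frac1\Lambda\Big)=O\Big(\frac1\Lambda\Big).
\]
The operator $\Pi H_0\Pi$ is Hermitian, the algorithm's unitaries commute with $\Phi$, and $\Phi=0$ on the initial vector. Gr\"onwall's inequality and \eqref{eq:drift} give, at all times,
\begin{equation}\label{eq:gronwall}
\|y_s\|\le\|e^\Phi y_s\|=O(e^{K/4}).
\end{equation}

Now let $s$ be real, and compare $\widetilde H(s)$ with \eqref{eq:frame}. We have $(H_0-\Pi H_0\Pi)\Pi'=0$ and $\|(I-\Pi')e^{-\Phi}\|\le e^{4-K}$. So the difference of the two generators, applied to $y_s$, has norm at most
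\[
2\|H_0\|\,\|(I-\Pi')y_s\|+|s|\,(\|E\|+\|F\|)\max_{|u|\le|s|}\|(I-\Pi')e^{uY}y_s\|=O(e^{-3K/4}).
\]
The evolution under \eqref{eq:frame} is unitary. By Duhamel's formula, the two final vectors differ by $O(\Lambda e^{-3\ell})=o(h^{-2})$.

\paragraph{The polynomial.}
Let $\Pi_{\mathrm{acc}}$ be the final projector, and let $g(s)=\langle y_{\bar s}|\Pi_{\mathrm{acc}}|y_s\rangle$ at the final time. This function is entire, and $|g(s)|=O(e^{2\ell})$ for $|s|^2\le2\xi$ by \eqref{eq:gronwall}. For real $s$ in this disc, it is within $o(h^{-2})$ of the acceptance probability.

That probability is even in $s$, because an element of $G$ changes the sign of $\ket\star_A$. So the even part of $g$ approximates it equally well. The even part is a power series in $x=s^2$ whose $j$-th coefficient is $O(e^{2\ell}(2\xi)^{-j})$, by Cauchy's estimate. Truncating it at degree $5\ell$ changes it on $[0,\xi]$ by $O(e^{2\ell}2^{-5\ell})=o(h^{-2})$. \qed

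\subsection{The entropy lower bounds}

\begin{theorem}\label{thm:lower}
Fix $0<q\le1$. Let $r$ be sufficiently large, let $\eps$ be sufficiently small, and put $\tau=(\eps/r)^{1/q}$. Suppose that $\dim A,\dim B>10^6r/\tau^2$. Estimating $S_q(\rho)$ to error $\eps$ for states of rank at most $r$ requires
\[
\tOm\left(\min\left\{\frac1\tau,\ \frac{r^{3/4}}{\sqrt\tau}\right\}+\frac{r^{1-q}}\eps\right)\text{ queries.}
\]
\end{theorem}
\begin{proof}
We first recall why the last term is necessary. Take $\phi$ maximally entangled of rank $r-1$ in \eqref{eq:prepared}, with $\sin^2\vartheta\in[1/8,1/4]$. The derivative of the entropy in $\vartheta$ is $\Omega(r^{1-q})$. So an estimator distinguishes two oracles at distance $O(\eps/r^{1-q})$. By the hybrid argument, it makes $\Omega(r^{1-q}/\eps)$ queries.

\paragraph{Parameters.}
Let $h=\lfloor(r-1)/2\rfloor$ and $\ell=\lceil\log_2h\rceil$. For a large constant $C$, put $\sigma=(C\ell^2\eps/h)^{1/q}$, so that $\tau\le\sigma=\tO(\tau)$. We may assume that
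\begin{equation}\label{eq:range}
4\ell^2\sigma h\le1,\qquad\text{and that }\ln(1/\sigma)=O(\ell)\text{ if }q=1 .
\end{equation}
For $q<1$, this holds whenever $r$ is large. For $q=1$, two ranges need separate treatment. If $\eps<r^{-5/2}$, the term $1/\eps$ dominates and we are done. If $\eps>1/(4C\ell^4)$, the claim is $\tOm(r)$, which is the lower bound of \cite[Theorem 1.2]{Wan26} for small constant error. In the remaining range, \eqref{eq:range} holds.

Choose
\[
\Lambda=\min\Big\{\frac{h^{3/2}}{2^{12}\ell^2},\ \frac1{4\ell^2\sigma}\Big\},\qquad\xi=\frac1{\ell^2\Lambda},\qquad\mu=\frac\sigma\xi .
\]
Then $\Lambda\ge h$, $h\xi\le1$ and $\mu\le1/4$. For $z\in[0,1]^h$, let
\[
\phi_z=\omega+\sum_{i=1}^h\sqrt{\xi z_i}\,\ket{h+i}\ket{h+i}.
\]
The hard oracle is $e^{-\ii\sqrt\mu H_{g\phi_z}}$ with Haar-random $g$, and the state it prepares has Schmidt rank at most $2h+1\le r$. Under the two hypotheses, the $z_i$ are drawn independently from the two measures of Lemma~\ref{lem:priors} with $m=5\ell$.

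\paragraph{The entropies are separated.}
Put $Z=\sum_iz_i$ and $Z'=\sum_i\eta(z_i)$. In \eqref{eq:prepared} we have $\vartheta^2=\mu+\sigma Z\le1/2$. Let $\kappa=\sin^2\vartheta/\vartheta^2\in[1/2,1]$. The eigenvalues are $\cos^2\vartheta$, the value $\kappa\mu/h$ with multiplicity $h$, and the values $\kappa\sigma z_i$. Since $\eta(az)=z\eta(a)+a^q\eta(z)$,
\[
S_q=\eta(\cos^2\vartheta)+h\,\eta(\kappa\mu/h)+Z\,\eta(\kappa\sigma)+(\kappa\sigma)^qZ' .
\]
All arguments of $\eta$ here lie in $[\sigma/2,1]$, where $|\eta'|=O(\ell\sigma^{q-1})$ by \eqref{eq:range}. The derivatives of $\kappa$ and $\cos^2\vartheta$ in $Z$ are $O(\sigma)$, and $Z,Z'=O(1/\sigma)$. Hence both partial derivatives of $S_q$, as a function of $(Z,Z')$, are $O(\ell\sigma^q)$.

By Chebyshev's inequality, $Z$ and $Z'$ are within $O(\sqrt h)$ of their means with probability $0.99$. The mean of $Z$ is the same under both hypotheses, while the means of $Z'$ differ by $\Omega(h/\ell^2)$. So, with probability $0.99$ under each hypothesis, $S_q$ lies in one of two intervals whose distance is
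\[
\Omega(h\sigma^q/\ell^2)-O(\ell\sqrt h\,\sigma^q)>2\eps ,
\]
provided that $C$ and $r$ are large. Comparing an estimate with a threshold then gives a test whose acceptance probabilities under the two hypotheses differ by at least $0.3$.

\paragraph{The oracles are indistinguishable.}
Suppose that the estimator makes $T\le\Lambda/\sqrt\mu$ queries. Since
\[
\frac\Lambda{\sqrt\mu}=\frac1\ell\sqrt{\frac\Lambda\sigma}=\frac1{\ell^2}\min\Big\{\frac1{2\sigma},\ \frac{h^{3/4}}{64\sqrt\sigma}\Big\}\le\frac1{2\tau},
\]
the dimensions are large enough for Lemma~\ref{lem:sym}. It turns the test into a covariant algorithm of duration $\Lambda$. Let $f(z)$ be its acceptance probability on $\phi_z$.

Fix all coordinates except $z_i$, and apply Theorem~\ref{thm:lowdeg} with $\star=h+i$. Then $f$ is within $h^{-2}$ of a polynomial in $z_i$ of degree at most $5\ell$. Changing the law of $z_i$ from one measure to the other therefore changes $\mathbb Ef$ by at most $2h^{-2}$. Changing all $h$ coordinates in turn changes it by at most $2/h$.

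The acceptance probabilities of the test thus differ by at most $0.02+2/h<0.3$, a contradiction. Hence $T>\Lambda/\sqrt\mu=\tOm(\min\{1/\tau,\ r^{3/4}/\sqrt\tau\})$.
\end{proof}

\end{document}
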